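\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\phi}{\varphi}
\newcommand{\Luk}{\textup{\L}}
\newcommand{\Lu}{\textup{{\L}u}}
\newcommand{\Ab}{\textup{Ab}}
\newcommand{\Cl}{\mathsf{C}}
\newcommand{\R}{\boldsymbol{R}}
\newcommand{\stdL}{[0,1]_{\Luk}}
\newcommand{\LAb}{\mathcal{L}_{\mathrm{Ab}}}
\newcommand{\LpAb}{\mathcal{L}_{\mathrm{pAb}}}
\newcommand{\LMV}{\mathcal{L}_{\mathrm{MV}}}
\newcommand{\bnot}{\mathop{\mathsf{not}}}
\newcommand{\band}{\mathbin{\mathsf{and}}}
\newcommand{\bor}{\mathbin{\mathsf{or}}}
\newcommand{\depth}{\operatorname{depth}}
\newcommand{\num}{\operatorname{num}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\enc}[1]{\langle #1\rangle}

\title{{\L}ukasiewicz logic polynomially simulates\\ quantifier-free Frege proofs over the real $\ell$-group}
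\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show that Frege systems for infinite-valued {\L}ukasiewicz logic, such as its four axioms with modus ponens, polynomially simulate classical quantifier-free reasoning about the additive $\ell$-group of the reals with the constant $-1$. The lines of the simulated calculus are arbitrary boolean combinations of inequalities between $\ell$-group terms, and every valid clause of linear arithmetic is an axiom. Throughout, proofs are sequences of formulas written out in full: coefficients are in unary, and there is no extension or substitution rule. It follows that the Frege systems of {\L}ukasiewicz logic, unbounded {\L}ukasiewicz logic and abelian logic are polynomially equivalent under explicit translations. Moreover, Frege systems for {\L}ukasiewicz logic polynomially simulate its hypersequent calculus with cut, and they have proofs of polynomial size for all tautologies in a fixed number of variables.
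\end{abstract}

\section{Introduction}
\label{s:intro}

The infinite-valued {\L}ukasiewicz logic $\Luk$ is axiomatized by four schemata and modus ponens. Rose and Rosser \cite{RR} published the first proof that this calculus yields every tautology of the standard MV-algebra $\stdL$. Chang's proof \cite{Chang} established the pattern that is still followed when an identity of MV-algebras has to be checked. One passes to totally ordered algebras, where one can argue classically by cases. One embeds these in ordered abelian groups, where addition is no longer truncated. Then one finishes by linear arithmetic. The second move was developed into a categorical equivalence by Mundici \cite{MunGamma}. Proof procedures leave the language of $\Luk$ in a similar way: H\"ahnle \cite{Hahnle} uses mixed integer programming, and the hypersequents of Metcalfe, Olivetti and Gabbay \cite{MOG} compare untruncated sums of truth values.

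The complexity of recognizing the tautologies of $\Luk$ has been understood since Mundici's NP-completeness theorem for satisfiability \cite{MunSAT}. The size of their proofs is a separate matter. Its study in the framework of Cook and Reckhow \cite{CR}, where Hilbert-style calculi are called Frege systems, is well developed for intuitionistic and modal logics \cite{Hrubes,Jerabek} and has been extended to substructural and linear logics \cite{Jalali,AJ}. Simulations between calculi for the finite-valued {\L}ukasiewicz logics are given in \cite{Kozh}. For $\Luk$ itself a basic question is whether the three moves above are mere conveniences, or whether they shorten proofs superpolynomially.

Untruncated addition has logics of its own. Abelian logic $\Ab$ \cite{MS} is the logic of the $\ell$-group $\R$ of the reals, and unbounded {\L}ukasiewicz logic $\Lu$ \cite{CGNS,CJN} is the logic of its expansion $\R_{-1}$ by the constant $-1$. Cintula, Jankovec and Noguera \cite{CJN} translate $\Luk$ into $\Lu$. In the other direction, Hanikov\'a and Jankovec \cite{HJ} reduce the existential theory of $\R_{-1}$ to that of $\stdL$ in polynomial time. Their reduction is our starting point, but it does not settle the question about proofs. Its translation of terms is exponential unless subterms are named by new variables, which a Frege system cannot do. It also retains the boolean connectives, whereas a term of $\Luk$ can only express a closed condition.

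We prove that all three moves can be eliminated at polynomial cost. Let $\Cl$ be a classical Frege system operating on open formulas of $\R_{-1}$, whose additional axioms are the definitions of minimum and maximum and all instances of valid clauses of linear arithmetic. Our main result, Theorem~\ref{t:main}, converts in polynomial time a $\Cl$-proof that a term of $\Luk$ is a tautology into a proof of that very term in any Frege system for $\Luk$. The converse also holds, and premises are allowed. Consequently, {\L}ukasiewicz's calculus polynomially simulates the hypersequent calculus of \cite{MOG} with cut, and a tautology of size $N$ in $n$ variables has a proof of size $N^{O(n^2)}$. We further obtain translations among $\Luk$, $\Lu$ and $\Ab$ that preserve and reflect the size of Frege derivations up to a polynomial. We know of no earlier polynomial simulation by a Frege system for $\Luk$ of any of these calculi.

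All these statements concern derivations that are sequences of lines, so that a line can be used repeatedly. Terms are written out in full. In particular coefficients are in unary, although the multipliers needed to certify a linear axiom may be exponentially large. Quantifiers, conditional terms, and extension or substitution rules are not covered. We make no attempt to optimize the polynomials.

The proof adapts several known ideas. Taking the valid clauses of a theory as axioms is the way SMT solvers are modelled in \cite{RKG}. We remove boolean negation by induction on the number of false atoms, as in the monotone simulation of Atserias, Galesi and Pudl\'ak \cite{AGP}. Here, however, an atom may fail by an arbitrarily small amount, so each stage of the induction has its own pair of truth values $\{0,u\}$, with $u$ a term. Interpreting a logic in an interval with a variable endpoint goes back at least to \cite{BHKS}. To remove untruncated addition we balance terms and proofs in the manner of Brent \cite{Brent} and Reckhow \cite{Reckhow}. We then use a continuous form of signed-digit arithmetic \cite{Avizienis}, evaluated from the most significant digit \cite{TE}; additions and comparisons are pipelined in this way in hardware \cite{FM}. Each inference thereby becomes an instance of a valid rule with logarithmically many subterms, and a quantitative version of the argument of Rose and Rosser derives all such rules. Thus the correctness of the digit arithmetic never has to be formalized by hand.

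Section~\ref{s:prelim} defines the calculi. Section~\ref{s:bounded} bounds the inequalities needed in linear reasoning and deduces the quantitative completeness theorem. Section~\ref{s:boolean} removes the boolean connectives. Section~\ref{s:digits} removes untruncated addition and proves the main result. Section~\ref{s:three} gives the remaining translations.

\section{Preliminaries}
\label{s:prelim}

We use the languages of \cite{HJ}:
\[
\LAb=\langle +,-,0,\land,\lor\rangle,\quad
\LpAb=\langle +,-,0,-1,\land,\lor\rangle,\quad
\LMV=\langle \oplus,\otimes,\neg,\to,0,1,\land,\lor\rangle .
\]
They are interpreted in $\R$, $\R_{-1}$ and $\stdL$ respectively, with $\land$ and $\lor$ as minimum and maximum. Write $[a]=\min(1,\max(0,a))$. In $\stdL$ we have $\neg a=1-a$, $a\oplus b=[a+b]$, $a\otimes b=[a+b-1]$ and $a\to b=[1-a+b]$, and $\phi\leftrightarrow\psi$ abbreviates $(\phi\to\psi)\land(\psi\to\phi)$. An $\LMV$-term is \emph{true} under an assignment if its value is $1$, and an $\LpAb$-term is true if its value is nonnegative.

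In $\LpAb$ we write $1$ for $-(-1)$, $\alpha-\beta$ for $\alpha+(-\beta)$, $\alpha^+$ for $\alpha\lor0$, and $k\alpha$ for a sum of $k$ copies of $\alpha$. The empty sum is $0$. We also write
\[
\alpha\preceq\beta \ \text{ for the term }\ \beta-\alpha,\qquad
\alpha\approx\beta \ \text{ for the term }\ (\alpha\preceq\beta)\land(\beta\preceq\alpha).
\]
A join of terms is true exactly when one of them is true.

The \emph{size} $|\alpha|$ of a term or formula is the number of nodes in its syntax tree. A term of depth $d$ has size below $2^{d+1}$, and a term with $s$ distinct subterms has depth below $s$. A \emph{form} is an affine function $E$ with integer coefficients. Its \emph{norm} $\|E\|$ is the sum of the absolute values of its coefficients, the constant included. An $\LpAb$-term without $\land$ and $\lor$ is \emph{linear}; it defines a form whose norm is at most its size.

The translation $\delta$ from $\LMV$ to $\LpAb$ (see \cite{CJN,HJ}) sends a variable $x$ to $(x\lor-1)\land0$ and replaces each connective $\circ$, with arguments $y,z$, by the term $\delta_\circ$:
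\begin{gather*}
\delta_0=-1,\quad \delta_1=0,\quad \delta_\neg=-1-y,\quad \delta_\land=y\land z,\quad\delta_\lor=y\lor z,\\
\delta_\to=(z-y)\land0,\quad \delta_\otimes=(y+z)\lor-1,\quad \delta_\oplus=(y+z+1)\land 0 .
\end{gather*}
These are the operations of $\stdL$ moved to $[-1,0]$ by $a\mapsto a-1$. We have $|\delta(\phi)|=O(|\phi|)$.

A \emph{rule} $\theta_1,\dots,\theta_k/\theta_0$, with $k\geq0$, is \emph{valid} in one of our algebras if $\theta_0$ is true under every assignment that makes $\theta_1,\dots,\theta_k$ true. Given a set of rules, a \emph{derivation} from $\Gamma$ is a sequence of terms, each of which belongs to $\Gamma$ or follows from earlier ones by a substitution instance of a rule. Its size is the total size of its lines and its depth is their largest depth. A \emph{proof} is a derivation without premises. A \emph{Frege system} for $\Luk$, $\Lu$ or $\Ab$ is a finite set of rules from which exactly the valid rules of $\stdL$, $\R_{-1}$ or $\R$, respectively, are derivable. Such systems exist by the finite strong completeness theorems \cite{CDM,CJN}. We fix an arbitrary one for each logic and speak of derivations \emph{in} that logic.

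By a \emph{step} we mean an instance of a valid rule from a finite list that does not depend on the input. Each rule on the list has a fixed derivation. A step therefore expands into a bounded number of lines, with a constant factor in size and an additive constant in depth. We call derivations \emph{short} if they can be constructed in time polynomial in the size of the data at hand. Substitution instances of short derivations are short. Replacement of provably equal subterms takes one step for each node of the surrounding term, so it has short derivations. Hence so do rearrangements of joins in $\Lu$. So does $\alpha\approx\beta$ for linear terms that define the same form: push the minus signs inwards, then reassociate, sort and cancel.

Any connectives of $\LMV$ other than $\to$ and $\neg$ may be dropped from the language and read as abbreviations, the constants being defined with a reserved variable. Our constructions nest these connectives without bound only in terms that are measured by their depth or by their number of distinct subterms, and abbreviations change both by a constant factor. The results thus apply to {\L}ukasiewicz's original calculus.

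\begin{lemma}[Side terms]\label{l:side}
In each of the three logics, a derivation of $\phi$ from $\Gamma$ with $L$ lines, depth $d$ and size $S$ yields a derivation of $\phi\lor\chi$ from $\{\gamma\lor\chi\mid\gamma\in\Gamma\}$ with $O(L)$ lines, depth at most $\max(d,\depth\chi)+O(1)$ and size $O(S|\chi|)$.
\end{lemma}

\begin{proof}
Join $\chi$ to every line. For each rule $\theta_1,\dots,\theta_k/\theta_0$ of the system and a new variable $z$, the rule $\theta_1\lor z,\dots,\theta_k\lor z/\theta_0\lor z$ is valid.
\end{proof}

This gives \emph{proof by cases}. Suppose $\phi$ has been derived from $\Gamma,\alpha$ and from $\Gamma,\beta$. Apply the lemma to the first derivation with $\chi=\beta$ and to the second with $\chi=\phi$. The result is a derivation of $\phi\lor\phi$, and so of $\phi$, from $\Gamma,\alpha\lor\beta$. The total number of lines grows by a constant factor and the depth by an additive constant. We nest applications of Lemma~\ref{l:side} only a bounded number of times, except in Lemma~\ref{l:complete}, where the cost is counted explicitly.

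We now define the classical calculus $\Cl$. Its lines are \emph{open formulas}, built from atoms $\alpha\leq\beta$, where $\alpha,\beta$ are $\LpAb$-terms, by $\bnot$, $\band$ and $\bor$. Identities and strict inequalities are abbreviations. Its rules are those of a fixed Frege system for classical propositional logic, applied to open formulas. It has two kinds of additional axioms:
\begin{itemize}
\item the \emph{lattice axioms}, namely all instances of $x\leq x\lor y$, of $y\leq x\lor y$, of the clause $(x\lor y\leq x)\bor(x\lor y\leq y)$, and of their three duals for $\land$;
\item the \emph{linear axioms}, namely all substitution instances of clauses (disjunctions of literals) that contain only linear terms and are valid in $\R_{-1}$.
\end{itemize}
A clause is a linear axiom if and only if it is valid when its maximal subterms headed by $\land$ or $\lor$ are regarded as variables. This can be tested in polynomial time by linear programming.

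\begin{lemma}\label{l:Ccomplete}
Let $\Phi$ be an open formula valid in $\R_{-1}$, of size $N$, in $n\geq1$ variables, and with $s$ distinct atoms and subterms in total. A $\Cl$-proof of $\Phi$ can be constructed in time $\min(2^{O(s)}N^{O(1)},N^{O(n^2)})$.
\end{lemma}

\begin{proof}
List the subterms of $\Phi$ headed by $\land$ or $\lor$, each after its own subterms. For each of them form a block of the at most four atoms in its lattice axioms. Append the atoms of $\Phi$ as blocks of size one. Consider the decision tree that asks for the truth values of these blocks in turn. Close a branch as soon as its answers falsify one of these lattice axioms, or the clause that negates its answers is a linear axiom.

The answers at a node that is not closed have a real solution when the listed subterms are regarded as variables. The lattice axioms force the subterms treated so far to take their actual values, so the answers hold at some point of $\mathbb R^n$. In particular, every complete branch that is not closed makes $\Phi$ true. Working from the leaves to the root, we derive at each node the disjunction of $\Phi$ and the negated answers. This costs $N^{O(1)}$ per node, and there are $2^{O(s)}$ nodes.

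For the second bound, there are $H\leq(4N+1)^{n+1}$ forms of norm at most $2N$, and they realize at most $(2H+1)^n$ sign patterns on $\mathbb R^n$. On the set of points with a given pattern, every subterm $\beta$ agrees with a single form of norm at most $|\beta|$, by induction on $\beta$. All our atoms thus have constant truth values on that set. Hence each of the $O(N)$ levels has $N^{O(n^2)}$ nodes that are not closed, each with at most $16$ children.
\end{proof}

Proofs in $\Cl$ are closed under substitution. So adding finitely many valid open formulas as axiom schemata would not affect our results.

\section{Bounded certificates}
\label{s:bounded}

The multipliers that refute a linear system may be too large to write in unary. The next lemma shows that the system can nevertheless be refuted through inequalities of small norm. It plays for proofs the role that the bounded assignment lemma of \cite{HJ} plays for models.

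\begin{lemma}[Bounded certificate]\label{l:chain}
Let $A_1,\dots,A_p$ and $B_0,\dots,B_q$ be forms with $B_0=-1$, and let $n$ bound both their number and the sum of their norms. Suppose that no real point satisfies $A_i\geq0$ and $B_j<0$ for all $i,j$. Then one can construct, in time polynomial in $n$, forms $E_0,\dots,E_L$ of norm at most $5n$ such that $E_0=0$, $E_L$ is one of the $B_j$, and each $E_{t+1}$ is $2E_t$, some $E_t+A_i$, or some $E_t-B_j$.
\end{lemma}

\begin{proof}
Replace the constant $1$ by a new variable. The condition $B_0<0$ makes this variable positive, so the resulting homogeneous system has no solution either. By Motzkin's transposition theorem \cite{Schrijver} there are $\lambda_i,\mu_j\geq0$, with some $\mu_k>0$, such that $\sum\lambda_iA_i+\sum\mu_j(-B_j)=0$. Linear programming finds such multipliers in polynomial time, and we scale them to integers. Decreasing $\mu_k$ by one gives
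\[
B_k=\sum_i\nu_iG_i,
\]
where the $G_i$ enumerate the forms $A_i$ and $-B_j$, and the $\nu_i$ are nonnegative integers with polynomially many bits. Put $F_h=\sum_i\lfloor\nu_i/2^h\rfloor G_i$. This differs from $2^{-h}B_k$ by a combination of the $G_i$ with coefficients of absolute value below $1$, so $\|F_h\|\leq2n$. We have $F_0=B_k$, and $F_h=0$ once $2^h$ exceeds all $\nu_i$. Finally, $F_h$ is obtained from $F_{h+1}$ by doubling and then adding some of the $G_i$, each at most once. The intermediate forms have norm at most $5n$.
\end{proof}

\begin{lemma}[Linear reasoning]\label{l:linear}
Let $\alpha_1,\dots,\alpha_p,\beta_0,\dots,\beta_q$ be linear terms with $\beta_0=-1$. If the rule $\alpha_1,\dots,\alpha_p/\beta_0\lor\dots\lor\beta_q$ is valid in $\R_{-1}$, then it has a short derivation in $\Lu$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{l:chain} to the corresponding forms and write each $E_t$ as a linear term of size $O(n)$. The rule $x,y/x+y$ and rearrangements of linear terms give a short derivation of some $\beta_k$ from all $\alpha_i$ and $-\beta_j$. Apply Lemma~\ref{l:side} with $\chi=\beta_0\lor\dots\lor\beta_q$. The new premises $\alpha_i\lor\chi$ follow from $\alpha_i$, and the premises $-\beta_j\lor\chi$ follow from the valid term $-\beta_j\lor\beta_j$. The conclusion $\beta_k\lor\chi$ yields $\chi$.
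\end{proof}

For $q\geq1$ the disjunct $-1$ can of course be removed. The same certificates give a bound for $\Luk$. It is essential later that the exponent is linear in the number of \emph{distinct} subterms.

\begin{lemma}[Quantitative completeness]\label{l:complete}
If a rule $\Gamma/\phi$ is valid in $\stdL$ and has $s$ distinct subterms, then a derivation of $\phi$ from $\Gamma$ in $\Luk$ can be constructed in time $2^{O(s)}$.
\end{lemma}

\begin{proof}
We first express linear inequalities by the recursion of \cite{RR}. For a list $Y$ of literals $z$ or $\neg z$ and an integer $k$, let $T_k(\emptyset)$ be $1$ if $k\leq0$ and $0$ otherwise, and let
\[
T_k(Y,y)=(T_k(Y)\oplus y)\otimes T_{k-1}(Y).
\]
Since $([c]\oplus y)\otimes[c+1]=[c+y]$ for all real $c$ and $y\in[0,1]$, the value of $T_k(Y)$ is $[\sum Y-k+1]$. So $T_k(Y)$ is true exactly when $\sum Y\geq k$. For lists of length $O(s)$ and indices of absolute value $O(s)$, the following have derivations with $s^{O(1)}$ lines and depth $O(s)$:
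\begin{enumerate}
\item[(a)] $T_{k-1}(Y)\lor\neg T_k(Y)$;
\item[(b)] $T_k(Y,y,y',Z)\leftrightarrow T_k(Y,y',y,Z)$;
\item[(c)] $T_k(Y,z,\neg z)\leftrightarrow T_{k-1}(Y)$;
\item[(d)] $T_j(Z)\to T_{j+k}(Y,Z)$, from the premise $T_k(Y)$.
\end{enumerate}
Indeed, any $g_0,g_1,g_2\in[0,1]$ that make $g_1\lor\neg g_0$ and $g_2\lor\neg g_1$ true are of the form $[c],[c+1],[c+2]$, with $c=g_0+g_1+g_2-2$. Regard $T_k(Y),T_{k-1}(Y),T_{k-2}(Y)$ as such variables. Then (a) for the list $Y,y$, statement (b) for empty $Z$, and (c) each follow in one step from two instances of (a) for $Y$. As (a) is trivial for the empty list, this proves (a) and (c). The general case of (b) follows by induction on $Z$, using congruence. For empty $Z$, (d) is trivial if $j>0$, and otherwise follows from the premise by $|j|$ uses of (a). Its general case follows by induction on $Z$, using the monotonicity of $\oplus$ and $\otimes$. Each induction involves $O(s)$ prefixes and $O(s)$ indices.

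Every form can be written uniquely as $E=\sum Y-k$, where $\neg z$ counts as $1-z$, and $Y$ is sorted and contains no complementary pair. Both $|k|$ and the length of $Y$ are at most $\|E\|$. Put $\enc E=T_k(Y)$. By (d), followed by (b) and (c),
\begin{equation}\label{e:add}
\enc E,\ \enc{E'}\ /\ \enc{E+E'}
\end{equation}
has a derivation with $s^{O(1)}$ lines and depth $O(s)$ whenever $\|E\|,\|E'\|=O(s)$.

Now take a variable $z_\psi$ for each subterm $\psi$ of the given rule. From here on $\psi$ is substituted for $z_\psi$ in the terms $\enc E$, which adds less than $s$ to the depth. Each binary connective is the minimum or maximum of two forms in its arguments. For $\psi=\psi_1\circ\psi_2$ let $D_\psi$ be their difference, written in $z_{\psi_1},z_{\psi_2}$. A \emph{case} selects one of $D_\psi,-D_\psi$ for each such $\psi$. Its \emph{hypotheses} are the corresponding terms $\enc{\pm D_\psi}$. In a given case, each subterm $\psi$ other than a variable equals a known form $P_\psi$ in its immediate subterms. Consider the forms
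\[
z_\psi,\qquad 1-z_\psi,\qquad z_\psi-P_\psi,\qquad P_\psi-z_\psi,\qquad z_\gamma-1\ \ (\gamma\in\Gamma),
\]
together with the selected forms $\pm D_\psi$. These are $O(s)$ forms $A_i$ of bounded norm, and each $\enc{A_i}$ follows in one step from $\Gamma$ and the hypotheses.

A real solution of all $A_i\geq0$ records the values of the subterms under an assignment that makes $\Gamma$ true. Hence it has $z_\phi=1$, and Lemma~\ref{l:chain} applies with $B_0=-1$ and $B_1=z_\phi-1$. The terms $\enc0$, $\enc{-B_0}$ and $\enc{-B_1}$ are provable in one step. Using \eqref{e:add} we derive $\enc{B_0}$ or $\enc{B_1}$, and either yields $\phi$.

We have derived $\phi$ in each of at most $2^s$ cases, with $s^{O(1)}$ lines and depth $O(s)$. Since $\enc{D_\psi}\lor\enc{-D_\psi}$ is provable in one step, at most $s$ rounds of proof by cases remove the hypotheses. The result has $2^{O(s)}$ lines and depth $O(s)$, and hence size $2^{O(s)}$. All parts of the construction are effective within this bound.
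\end{proof}

\section{Reducing derivations in $\Cl$ to derivations in $\Lu$}
\label{s:boolean}

All derivations constructed in this section are in $\Lu$. Fix a $\Cl$-derivation $\pi$ of $0\leq\phi$ from $\{0\leq\gamma\mid\gamma\in\Gamma\}$, where $\phi$ and the members of $\Gamma$ are $\LpAb$-terms. Let $\Theta_1,\dots,\Theta_M$ be the atoms that occur in $\pi$, and let $\Theta_c$ be $0\leq\phi$. If $\Theta_i$ is $\alpha\leq\beta$, put
\[
t_i=\beta-\alpha,\qquad v_i=(-t_i)^+ .
\]
Thus $v_i$ is the amount by which $\Theta_i$ fails. Classical reasoning can be imitated once we have a term that lies below all nonzero $v_i$.

\begin{lemma}\label{l:scale}
For every term $u$ there is a short derivation of $\phi\lor(u\preceq0)$ from $\Gamma$, $0\preceq u$, and
\begin{equation}\label{e:gap}
(v_i\preceq0)\lor(u\preceq v_i)\qquad(1\leq i\leq M).
\end{equation}
\end{lemma}

\begin{proof}
Translate each subformula $\Phi$ of a line of $\pi$ into a term $\Phi^u$ of polynomial size:
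\begin{align*}
\Theta_i^u&=u-(v_i\land u), & (\bnot\Phi)^u&=u-\Phi^u,\\
(\Phi\band\Psi)^u&=\Phi^u\land\Psi^u, & (\Phi\bor\Psi)^u&=\Phi^u\lor\Psi^u .
\end{align*}
From $0\preceq u$ and \eqref{e:gap} we obtain, with one step per subformula,
\begin{equation}\label{e:bool}
(\Phi^u\approx0)\lor(\Phi^u\approx u).
\end{equation}
We now derive $u\preceq\Phi^u$ for each line $\Phi$ of $\pi$ in turn. For a premise this is one step.

Suppose $\Phi$ is obtained by a propositional rule. Consider the translated rule, with $0\preceq u$ and \eqref{e:bool} for its propositional variables as further premises. It is valid in $\R_{-1}$: if $u>0$ the translated connectives make $\{0,u\}$ a boolean algebra, and if $u=0$ all translated formulas have value $0$. So this too is one step.

Suppose $\Phi$ is a linear or lattice axiom. It is then a clause, with literals $\bnot\Theta_i$ for $i\in I$ and $\Theta_j$ for $j\in J$. There is a short derivation of $-1\lor\bigvee_{j\in J}t_j$ from $\{t_i\mid i\in I\}$. For a linear axiom it is an instance of Lemma~\ref{l:linear}, and for a lattice axiom it is one step. Let $\chi$ be the term $u\preceq\Phi^u$. For each literal $\Lambda$ of $\Phi$ we have a short proof of $\Lambda^u\preceq\Phi^u$. For $i\in I$ the value of $(\bnot\Theta_i)^u$ is $v_i\land u$, so \eqref{e:gap} yields $t_i\lor\chi$. Lemma~\ref{l:side} now gives
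\[
-1\lor\bigvee_{j\in J}t_j\lor\chi .
\]
Each $t_j$ with $j\in J$ yields $u\preceq\Theta_j^u$, and hence $\chi$. We can therefore remove the disjuncts other than $\chi$ one after another.

The last line of $\pi$ gives $u\preceq u-(v_c\land u)$, from which $\phi\lor(u\preceq0)$ follows in one step.
\end{proof}

The least nonzero $v_i$ would be a suitable $u$, but it is not a continuous function of the variables. Instead we use the terms
\[
w_{k,j}=\sum_{l=1}^M(v_l\land v_j)-kv_j\qquad(0\leq k\leq M,\ 1\leq j\leq M)
\]
and the sets $H_k=\{w_{k,j}\preceq0\mid 1\leq j\leq M\}$. The members of $H_k$ are all true exactly when at most $k$ atoms are false. We shall see that under $H_{k+1}$ every $w_{k,j}$ lies below all nonzero $v_i$. To derive this, we have to transfer a count from one unit of measurement to another.

\begin{lemma}\label{l:count}
Let $a,b,a_1,\dots,a_r,b_1,\dots,b_r$ be terms and let $k\geq0$ be given in unary. From the premises $0\preceq b$ and
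\[
0\preceq a_l,\qquad b_l\preceq b,\qquad (a\preceq a_l)\lor(b_l\preceq0)\qquad(1\leq l\leq r)
\]
there is a short derivation of
\[
\Big((k+1)a\preceq\sum_{l\leq r}a_l\Big)\lor\Big(\sum_{l\leq r}b_l\preceq kb\Big).
\]
\end{lemma}

\begin{proof}
Call the conclusion $D(r,k)$. We derive $D(r',k')$ for all $r'\leq r$ and $k'\leq k$, by induction on $r'$. For $r'=0$ the second disjunct follows from $0\preceq b$. For $r'>0$ there are two cases.

If $b_{r'}\preceq0$, then each disjunct of $D(r'-1,k')$ yields the corresponding disjunct of $D(r',k')$, because $0\preceq a_{r'}$. If $a\preceq a_{r'}$ and $k'>0$, then each disjunct of $D(r'-1,k'-1)$ does so, because $b_{r'}\preceq b$. If $a\preceq a_{r'}$ and $k'=0$, the first disjunct follows from the nonnegativity of the $a_l$.

Each $D(r',k')$ is thus obtained from the premises and earlier conclusions by a bounded number of cases and Lemma~\ref{l:linear}. We concatenate these derivations.
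\end{proof}

\begin{lemma}\label{l:unit}
For $0\leq k<M$ and all $i,j$ there is a short derivation of $(v_i\preceq0)\lor(w_{k,j}\preceq v_i)$ from $H_{k+1}$.
\end{lemma}

\begin{proof}
We use a bounded number of cases and Lemma~\ref{l:linear}. If $v_j\preceq v_i$, the second disjunct follows from $w_{k,j}\approx w_{k+1,j}+v_j$ and $w_{k+1,j}\preceq0$. Assume then $v_i\preceq v_j$. Put
\[
a=v_i,\qquad b=v_j-v_i,\qquad a_l=v_l\land v_i,\qquad b_l=((v_l\land v_j)-v_i)^+\qquad(l\neq i).
\]
Each premise of Lemma~\ref{l:count} follows in one step, and so does $v_l\land v_j\approx a_l+b_l$. Let $A=\sum_{l\neq i}a_l$ and $B=\sum_{l\neq i}b_l$. The premise $w_{k+1,i}\preceq0$ gives $A\preceq ka$, and Lemma~\ref{l:count} gives
\[
((k+1)a\preceq A)\lor(B\preceq kb).
\]
In the first case $v_i\preceq0$. In the second case $w_{k,j}\preceq v_i$, since
\[
w_{k,j}\approx v_i+(A-ka)+(B-kb). \qedhere
\]
\end{proof}

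\begin{theorem}\label{t:boolean}
Let $\Gamma\cup\{\phi\}$ be a finite set of $\LpAb$-terms. A $\Cl$-derivation of $0\leq\phi$ from $\{0\leq\gamma\mid\gamma\in\Gamma\}$ can be converted in polynomial time into a derivation of $\phi$ from $\Gamma$ in $\Lu$, and conversely.
\end{theorem}

\begin{proof}
We derive from $\Gamma$ all terms $\eta\lor\phi$ with $\eta\in H_k$, for $k=M,M-1,\dots,0$. The members of $H_M$ follow by adding the inequalities $v_l\land v_j\preceq v_j$.

Let $k<M$, fix $j$, and put $u=w_{k,j}^+$. By Lemma~\ref{l:unit} and $0\preceq v_i$, the set $H_{k+1}$ yields \eqref{e:gap}. By Lemma~\ref{l:scale} there is then a short derivation of $\phi\lor(w_{k,j}\preceq0)$ from $\Gamma\cup H_{k+1}$. Apply Lemma~\ref{l:side} to it with side term $\phi$. The new premises follow from $\Gamma$ or were obtained at the previous stage, and the conclusion yields $(w_{k,j}\preceq0)\lor\phi$. Altogether we concatenate $M^2$ such short derivations.

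Finally, the summands of $w_{0,c}$ are nonnegative and one of them is $v_c\land v_c$. So $w_{0,c}\preceq0$ yields $v_c\preceq0$, and hence $\phi$. One more proof by cases gives $\phi$.

For the converse, replace each line $\alpha$ by $0\leq\alpha$. Each rule of $\Lu$ becomes a valid implication, which has a fixed $\Cl$-proof by Lemma~\ref{l:Ccomplete}.
\end{proof}

\section{Reducing derivations in $\Lu$ to derivations in $\Luk$}
\label{s:digits}

We first bring derivations in $\Lu$ to logarithmic depth, using fractional linear maps over the max-plus semifield.

\begin{lemma}[Balancing]\label{l:balance}
There is a polynomial-time map $\alpha\mapsto\alpha^\flat$ on $\LpAb$-terms that fixes variables and constants and has the following properties.
\begin{enumerate}
\item[(a)] $\depth\alpha^\flat\leq13\log_2|\alpha|$.
\item[(b)] The terms $(\beta\circ\gamma)^\flat\approx\beta^\flat\circ\gamma^\flat$, for $\circ\in\{+,\land,\lor\}$, and $(-\beta)^\flat\approx-\beta^\flat$ have short proofs in $\Lu$, of depth logarithmic in $|\beta\circ\gamma|$ and $|{-\beta}|$ respectively.
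\item[(c)] A derivation of $\alpha$ from $\Gamma$ in $\Lu$ of size $S$ yields a short derivation of $\alpha^\flat$ from $\{\gamma^\flat\mid\gamma\in\Gamma\}$ of depth $O(1+\log S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{matrix} is a $2\times2$ array whose entries are terms or the symbol $\bot$, with at least one term in each row. We treat $\bot$ as absorbing for $+$ and neutral for $\lor$, and define
\[
(PQ)_{ik}=(P_{i1}+Q_{1k})\lor(P_{i2}+Q_{2k}),\qquad
P\cdot y=((P_{11}+y)\lor P_{12})-((P_{21}+y)\lor P_{22}).
\]
Then $PQ$ is a matrix and $P\cdot y$ is a term. Its value is the difference of the two coordinates of the max-plus product of $P$ with the column $(y,0)$. This difference is unchanged if the same number is added to both coordinates of the column. Hence $(PQ)\cdot y=P\cdot(Q\cdot y)$ in $\R_{-1}$. There are finitely many patterns of entries $\bot$, so
\begin{equation}\label{e:action}
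Q\cdot y\approx y',\quad P\cdot y'\approx y''\quad/\quad(PQ)\cdot y\approx y''
\end{equation}
is a step. The maps $y\mapsto y+\beta$, $y\lor\beta$, $y\land\beta$ and $-y$ are given by
\begin{equation}\label{e:matrices}
\begin{pmatrix}\beta&\bot\\\bot&0\end{pmatrix},\qquad
\begin{pmatrix}0&\beta\\\bot&0\end{pmatrix},\qquad
\begin{pmatrix}0&\bot\\-\beta&0\end{pmatrix},\qquad
\begin{pmatrix}\bot&0\\0&\bot\end{pmatrix}.
\end{equation}

Let $|\alpha|=N\geq2$. Descend from $\alpha$ by always taking a largest immediate subterm, the left one in case of a tie. This gives $\alpha=\alpha_r,\dots,\alpha_0$, with $\alpha_0$ a variable or constant. If $\alpha_i$ has a second immediate subterm, call it $\beta_i$; then $|\beta_i|\leq N/2$. Let $P_i$ be the matrix in \eqref{e:matrices} that leads from $\alpha_{i-1}$ to $\alpha_i$, with the recursively defined $\beta_i^\flat$ in place of $\beta$. Give it the weight $n_i=|\alpha_i|-|\alpha_{i-1}|$. The weights add up to less than $N$.

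Bracket the product $P_r\cdots P_1$ as follows. Choose a factor such that the factors on either side of it carry at most half the total weight. Bracket the two sides recursively and combine the three parts. A factor $P_i$ chosen at recursion level $t\geq0$ has $n_i\leq N/2^t$, so it lies under at most $2\log_2(N/n_i)+2$ products. With this bracketing put
\[
\alpha^\flat=(P_r\cdots P_1)\cdot\alpha_0 .
\]

(a) A product adds at most $2$ to the depth, an entry $-\beta_i^\flat$ adds $1$, and the final application adds at most $4$. By induction, the contribution of a factor $P_i$ for which $\beta_i$ exists is at most
\[
4\log_2(N/|\beta_i|)+9+13\log_2|\beta_i|\leq13\log_2N,
\]
because $n_i\geq|\beta_i|$ and $\log_2(N/|\beta_i|)\geq1$. The other factors contribute at most $4\log_2N+9\leq13\log_2N$. In particular, $\alpha^\flat$ has polynomial size.

(b) Treat the subterms of $\alpha$ in order of size, and suppose the identities for all proper subterms have been derived. Put $y_i=\alpha_i^\flat$ for $i<r$, and let $y_r$ be the right-hand side of the identity required for $\alpha$. Then $P_i\cdot y_{i-1}\approx y_i$ follows in one step for each $1\leq i\leq r$. By \eqref{e:action} we obtain $(P_j\cdots P_{i+1})\cdot y_i\approx y_j$ for every subproduct in the bracketing. For the whole product this is $\alpha^\flat\approx y_r$. We have used $O(r)$ new steps, of depth $O(\log N)$.

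(c) Derive the identities in (b) for all subterms in the given derivation. For a term $\theta$ from a rule of the system, a bounded number of further steps gives $\theta(\bar\alpha)^\flat\approx\theta(\bar\alpha^\flat)$. Each application of a rule can therefore be repeated on the terms $\bar\alpha^\flat$.
\end{proof}

Next we represent unbounded values inside $\stdL$. A \emph{digit} is a $6$-tuple of $\LMV$-terms. Its value under an assignment is the sum of the six values minus $3$, a real number in $[-3,3]$. A \emph{numeral} $\mathbf a$ of length $m$ is a sequence of $m$ digits. If these have the values $a_0,\dots,a_{m-1}$, the value of $\mathbf a$ is $\sum_j4^ja_j$. Digits at other positions are understood to be $(1,1,1,0,0,0)$, of value $0$.

By McNaughton's theorem \cite{McN}, a continuous function $[0,1]^k\to[0,1]$ with finitely many affine pieces, all with integer coefficients, is defined by an $\LMV$-term. Let $g$ be an $\LpAb$-term function that maps $[-3,3]^r$ into $[-3,3]$. Then the six functions $[g+3-i]$, for $0\leq i\leq5$, are defined by $\LMV$-terms in the components of $r$ digits, and they form a digit of value $g$. We fix such terms for the four functions that occur in \eqref{e:neg}--\eqref{e:pos} below. Put $\kappa(a)=(a\lor-1)\land1$ and $c(a)=\kappa(a-\kappa(a))$.

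Let $m$ be the length of $\mathbf a$, or in the case of a sum the larger of the lengths of $\mathbf a$ and $\mathbf b$. The numerals $-\mathbf a$, $\mathbf a+\mathbf b$ and $\mathbf a^+$ have the digits $e_j$ given, respectively, by
\begin{align}
e_j&=-a_j &&(0\leq j<m),\label{e:neg}\\
e_j&=a_j+b_j-4c(a_j+b_j)+c(a_{j-1}+b_{j-1}) &&(0\leq j\leq m),\label{e:sum}\\
e_j&=(4q_{j+1}+a_j)^+-(4q_{j+1})^+,\qquad q_j=\kappa(4q_{j+1}+a_j) &&(0\leq j<m).\label{e:pos}
\end{align}
Here the $q_j$ are auxiliary digits and $q_m=0$. Let $\out(\mathbf a)$ be the component of the digit $q_0$ whose value is $[q_0+1]$.

\begin{lemma}\label{l:numerals}
The functions in \eqref{e:neg}--\eqref{e:pos} take values in $[-3,3]$ on arguments from $[-3,3]$. If $\mathbf a$ and $\mathbf b$ have the values $a$ and $b$, then $-\mathbf a$, $\mathbf a+\mathbf b$, $\mathbf a^+$ and $\out(\mathbf a)$ have the values $-a$, $a+b$, $a^+$ and $[a+1]$.
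\end{lemma}

\begin{proof}
Negation is clear. The function $s-4c(s)$ is odd. It equals $s$ on $[0,1]$, $4-3s$ on $[1,2]$ and $s-4$ on $[2,6]$, so its absolute value on $[-6,6]$ is at most $2$. As $|c|\leq1$, the digits in \eqref{e:sum} lie in $[-3,3]$. In $\sum_j4^je_j$ the terms with $c$ cancel.

In \eqref{e:pos} we have $|e_j|\leq|a_j|$ and $|q_j|\leq1$. Put $p_m=0$ and $p_j=4p_{j+1}+a_j$, so that $p_0=a$. We show by downward induction that
\[
q_j=\kappa(p_j),\qquad e_j=p_j^+-4p_{j+1}^+ .
\]
If $|p_{j+1}|\leq1$, then $q_{j+1}=p_{j+1}$ and both claims are immediate. If $p_{j+1}>1$, then both $p_j$ and $4q_{j+1}+a_j$ are at least $1$, so $q_j=1$ and $e_j=a_j$, as required. If $p_{j+1}<-1$, then both are at most $-1$, so $q_j=-1$ and $e_j=0$. It follows that $\sum_j4^je_j=p_0^+$ and $[q_0+1]=[p_0+1]$.
\end{proof}

Put $\mathbf a\lor\mathbf b=\mathbf a+(\mathbf b-\mathbf a)^+$ and $\mathbf a\land\mathbf b=\mathbf a-(\mathbf a-\mathbf b)^+$. To each $\LpAb$-term $\alpha$ we assign a numeral $\num(\alpha)$ by applying these operations, as $\alpha$ prescribes, to the one-digit numerals
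\[
\num(x)=(1,1,x,0,0,0),\quad \num(0)=(1,1,1,0,0,0),\quad \num(-1)=(1,1,0,0,0,0).
\]
Let $\alpha^*=\out(\num(\alpha))$. By Lemma~\ref{l:numerals}, the value of $\alpha^*$ at $(a_1,\dots,a_n)\in[0,1]^n$ is $[\alpha(a_1-1,\dots,a_n-1)+1]$. A single use of \eqref{e:pos} runs through all the digits, but successive uses overlap.

\begin{lemma}\label{l:depth}
If $\alpha$ has depth at most $d\geq1$, then $\num(\alpha)$ has length at most $5d+1$, and $\alpha^*$ and all components of $\num(\alpha)$ have depth $O(d)$.
\end{lemma}

\begin{proof}
Each connective accounts for at most five nested operations \eqref{e:neg}--\eqref{e:pos}, and each of these increases the length by at most one. So all lengths are at most $m=5d+1$. Let $C$ bound the depth of the fixed terms and of the constants. We claim that after at most $h$ nested operations, digit $j$ has depth at most $C(2h+m-j)$ for $0\leq j<m$.

This holds for $h=0$. In \eqref{e:neg} and \eqref{e:sum}, digit $j$ depends only on digits $j$ and $j-1$ of the arguments, whose depth is at most $C(2h-1+m-j)$. In \eqref{e:pos}, downward induction on $j$ shows that both $a_j$ and $q_{j+1}$ have depth at most $C(2h-2+m-j)$, so that $q_j$ and $e_j$ have depth at most $C(2h-1+m-j)$. This proves the claim. The last estimate also covers $\out$.
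\end{proof}

Call numerals \emph{generic} if all their components are distinct variables. Let $\theta(\bar y)$ be a fixed $\LpAb$-term, let $\bar\alpha$ be terms of depth at most $d\geq1$, and let $\bar{\mathbf y}$ be generic numerals of the same lengths as $\num(\bar\alpha)$. The term $\out(\theta(\bar{\mathbf y}))$ has three properties:
\begin{itemize}
\item it has $O(d)$ distinct subterms, since it is assembled from $O(d)$ uses of the fixed terms;
\item it is true exactly when $\theta$ is true at the values of $\bar{\mathbf y}$;
\item substituting the components of $\num(\bar\alpha)$, which have size $2^{O(d)}$, turns it into $\theta(\bar\alpha)^*$.
\end{itemize}

\begin{lemma}\label{l:shallow}
A derivation of $\alpha$ from $\Gamma$ in $\Lu$ with $L$ lines and depth at most $d\geq1$ can be converted, in time $L^{O(1)}2^{O(d)}$, into a derivation of $\alpha^*$ from $\{\gamma^*\mid\gamma\in\Gamma\}$ in $\Luk$.
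\end{lemma}

\begin{proof}
Consider an application of a rule $\theta_1,\dots,\theta_k/\theta_0$ to terms $\bar\alpha$. With $\bar{\mathbf y}$ as above, the rule
\[
\out(\theta_1(\bar{\mathbf y})),\dots,\out(\theta_k(\bar{\mathbf y}))\ /\ \out(\theta_0(\bar{\mathbf y}))
\]
is valid in $\stdL$ and has $O(d)$ distinct subterms. Lemma~\ref{l:complete} provides a derivation of size $2^{O(d)}$. Substitution turns it into a derivation of $\theta_0(\bar\alpha)^*$ from $\theta_1(\bar\alpha)^*,\dots,\theta_k(\bar\alpha)^*$, again of size $2^{O(d)}$. Concatenate these derivations.
\end{proof}

It remains to recover a term of $\Luk$ from its image under the three translations.

\begin{lemma}\label{l:back}
For every $\LMV$-term $\phi$, the term $\phi\leftrightarrow(\delta(\phi)^\flat)^*$ has a short proof in $\Luk$.
\end{lemma}

\begin{proof}
Write $\alpha_\psi=\delta(\psi)^\flat$ for the subterms $\psi$ of $\phi$. These terms have depth at most $d=O(1+\log|\phi|)$. We derive $\psi\leftrightarrow\alpha_\psi^*$ by induction on $\psi$. For a variable or constant this is one step. We treat $\psi=\psi_1\circ\psi_2$; negation differs only in the number of arguments.

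By Lemma~\ref{l:balance}(b) and induction on subterms, the terms
\[
\alpha_\psi\approx\delta_\circ(\alpha_{\psi_1},\alpha_{\psi_2}),\qquad
-1\preceq\alpha_{\psi_i},\qquad \alpha_{\psi_i}\preceq0\qquad(i=1,2)
\]
have short proofs in $\Lu$ of depth $O(d)$. By Lemma~\ref{l:shallow} their $*$-translations have short proofs in $\Luk$. Consider the inference from these five translations to
\[
\alpha_\psi^*\leftrightarrow(\alpha_{\psi_1}^*\circ\alpha_{\psi_2}^*).
\]
It is an instance of the rule in which $\num(\alpha_\psi)$, $\num(\alpha_{\psi_1})$ and $\num(\alpha_{\psi_2})$ are replaced by generic numerals. That rule has $O(d)$ distinct subterms. It is valid, because $b_1,b_2\in[-1,0]$ and $b=\delta_\circ(b_1,b_2)$ imply $[b+1]=[b_1+1]\circ[b_2+1]$. By Lemma~\ref{l:complete} the inference has a short derivation. One more step, using the equivalences for $\psi_1$ and $\psi_2$, gives $\psi\leftrightarrow\alpha_\psi^*$.
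\end{proof}

\begin{theorem}\label{t:main}
Fix any Frege systems for $\Luk$ and $\Lu$, and let $\Cl$ be the quantifier-free calculus of Section~\ref{s:prelim}. For finite sets $\Gamma\cup\{\phi\}$ of $\LMV$-terms, each of the following can be converted into each of the others in polynomial time:
\begin{enumerate}
\item[(1)] a derivation of $\phi$ from $\Gamma$ in $\Luk$;
\item[(2)] a derivation of $\delta(\phi)$ from $\{\delta(\gamma)\mid\gamma\in\Gamma\}$ in $\Lu$;
\item[(3)] a $\Cl$-derivation of $0\leq\delta(\phi)$ from $\{0\leq\delta(\gamma)\mid\gamma\in\Gamma\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{t:boolean} converts between (2) and (3).

Given (2), Lemmas~\ref{l:balance}(c) and~\ref{l:shallow} give a short derivation in $\Luk$ of $(\delta(\phi)^\flat)^*$ from the terms $(\delta(\gamma)^\flat)^*$. Applying Lemma~\ref{l:back} to the premises and the conclusion gives (1).

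Given (1), apply $\delta$ to every line. For each subterm $\psi$ that occurs, the bounds $-1\preceq\delta(\psi)$ and $\delta(\psi)\preceq0$ have short proofs in $\Lu$, by induction on $\psi$. A rule of $\Luk$ becomes valid in $\R_{-1}$ when each connective $\circ$ is replaced by $\delta_\circ$ and these bounds on its variables are added as premises. So each inference becomes a step, and we obtain (2).
\end{proof}

\begin{corollary}
A tautology of $\Luk$ of size $N\geq2$ in $n\geq1$ variables has a Frege proof of size $N^{O(n^2)}$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{l:Ccomplete} to $0\leq\delta(\phi)$, where $\phi$ is the tautology, and then Theorem~\ref{t:main}.
\end{proof}

\begin{corollary}
A proof of ${}\Rightarrow\phi$ in the hypersequent calculus for $\Luk$ of \cite{MOG}, with cut and with reuse of hypersequents allowed, and with multisets written as lists, can be converted in polynomial time into a Frege proof of $\phi$ in $\Luk$.
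\end{corollary}

\begin{proof}
Read a sequent $\Gamma\Rightarrow\Delta$ as the atom $\sum_{\gamma\in\Gamma}\delta(\gamma)\leq\sum_{\psi\in\Delta}\delta(\psi)$ and a hypersequent as the disjunction of its components. This is the semantics used in \cite{MOG}. External weakening and contraction become propositional inferences. Every other axiom or rule, cut included, has a bounded number of active components. With the sums over its contexts regarded as variables, it is a fixed valid implication, given the provable bounds $-1\leq\delta(\psi)\leq0$. Rearrangements of sums are linear axioms. We thus obtain a short $\Cl$-proof of $0\leq\delta(\phi)$, and Theorem~\ref{t:main} applies.
\end{proof}

\section{Reducing $\Luk$, $\Lu$ and $\Ab$ to one another}
\label{s:three}

Call a polynomial-time map $f$ from the terms of one logic to those of another \emph{proof-faithful} if derivations of $\alpha$ from a finite set $\Gamma$ and derivations of $f(\alpha)$ from $f[\Gamma]$ can be converted into each other in polynomial time, with $\Gamma$ and $\alpha$ as part of the input. Such maps compose, and Theorem~\ref{t:main} shows that $\delta$ is one. To obtain a proof-faithful map in the direction of \cite{HJ}, we need a counterpart of Lemma~\ref{l:back}. For an $\LpAb$-term $\beta$, let $\beta^\delta$ be the result of substituting $\delta(x)$ for each variable $x$.

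\begin{lemma}\label{l:forth}
For every $\LpAb$-term $\beta$, the term $\delta((\beta^\flat)^*)\approx(\beta^\delta\lor-1)\land0$ has a short proof in $\Lu$.
\end{lemma}

\begin{proof}
Let $d=1+\depth\beta^\flat$. Represent a digit $(\psi_1,\dots,\psi_6)$ by the term $3+\sum_i\delta(\psi_i)$. Represent a numeral $\mathbf a$ by the term $V(\mathbf a)$ built from these by Horner's scheme in base $4$. For generic numerals $\mathbf y,\mathbf z$ of length $O(d)$ and $\circ\in\{+,\land,\lor\}$, the terms
\[
V(\mathbf y\circ\mathbf z)\approx V(\mathbf y)\circ V(\mathbf z),\qquad
V(-\mathbf y)\approx-V(\mathbf y),\qquad
\delta(\out(\mathbf y))\approx(V(\mathbf y)\lor-1)\land0
\]
are valid in $\R_{-1}$ by Lemma~\ref{l:numerals}, since $\delta$ truncates all variables to $[-1,0]$. They have $O(d)$ distinct subterms. By Lemma~\ref{l:Ccomplete} and Theorem~\ref{t:boolean}, proofs of them in $\Lu$ can be constructed in time $2^{O(d)}$.

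For a variable that stands for a component $\psi$, substitute $\delta(\psi)$ and use the provable identity $(\delta(\psi)\lor-1)\land0\approx\delta(\psi)$. This gives the same identities for the numerals of the subterms of $\beta^\flat$. For a variable or constant $\alpha$, the term $V(\num(\alpha))\approx\alpha^\delta$ is provable in one step. Induction on subterms yields $V(\num(\beta^\flat))\approx(\beta^\flat)^\delta$. Finally, Lemma~\ref{l:balance}(b) and induction on subterms give a short proof of $\beta^\flat\approx\beta$, and the claim follows.
\end{proof}

As in \cite{HJ}, a variable $q$ will stand for the constant $-1$. We leave its value free, so that no scaling factor depending on the instance is needed. We reserve $q$ for this purpose, renaming variables if necessary. Let $\alpha^q$ be $\alpha$ with $q$ in place of the constant $-1$, and put
\[
\eta(\alpha)=\alpha^q\lor q .
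\]
Let $\rho(\alpha)$ be obtained from $\eta(\alpha)$ by substituting $2x+1$ for each variable $x$ other than $q$, and put
\[
\tau(\alpha)=(\rho(\alpha)^\flat)^* .
\]

\begin{theorem}\label{t:three}
For any Frege systems for the three logics, the following maps are proof-faithful: $\delta$ from $\Luk$ to $\Lu$, $\tau$ from $\Lu$ to $\Luk$, $\eta$ from $\Lu$ to $\Ab$, and the inclusion of $\Ab$ in $\Lu$.
\end{theorem}

\begin{proof}
The map $\delta$ is covered by Theorem~\ref{t:main}. For $q<0$ we have $\theta^q(\bar y)=|q|\,\theta(\bar y/|q|)$ for every $\LpAb$-term $\theta$. So if $\theta_1,\dots,\theta_k/\theta_0$ is a rule of $\Lu$, both of the following rules are valid:
\begin{align}
\theta_1^q\lor q,\dots,\theta_k^q\lor q\ &/\ \theta_0^q\lor q,\label{e:hom1}\\
q\preceq-1,\ \theta_1^q,\dots,\theta_k^q\ &/\ \theta_0^q.\label{e:hom2}
\end{align}

By \eqref{e:hom1}, applying $\eta$ to every line turns a derivation in $\Lu$ into a sequence of steps in $\Ab$. To go back, substitute $-1$ for $q$, and note that the rules of $\Ab$ are steps in $\Lu$ and that $\beta\lor-1$ and $\beta$ are interderivable. Hence $\eta$ is proof-faithful. Suppose now that $\Gamma$ and $\alpha$ do not contain $-1$. Then substituting $\alpha$ for $q$ in a derivation of $\eta(\alpha)$ from $\eta[\Gamma]$ gives a derivation in $\Ab$ of $\alpha\lor\alpha$ from the terms $\gamma\lor\alpha$, and so of $\alpha$ from $\Gamma$. Hence the inclusion is proof-faithful.

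A derivation of $\alpha$ from $\Gamma$ in $\Lu$ gives one of $\eta(\alpha)$ from $\eta[\Gamma]$, and by substitution one of $\rho(\alpha)$ from $\rho[\Gamma]$. Lemmas~\ref{l:balance}(c) and~\ref{l:shallow} turn this into a short derivation of $\tau(\alpha)$ from $\tau[\Gamma]$ in $\Luk$.

Conversely, take a derivation of $\tau(\alpha)$ from $\tau[\Gamma]$ in $\Luk$. By Theorem~\ref{t:main} and Lemma~\ref{l:forth} we obtain a short derivation in $\Lu$ of $\rho(\alpha)^\delta$ from the terms $\rho(\gamma)^\delta$. Let $x_1,\dots,x_n$ be the variables of $\Gamma$ and $\alpha$, and put $w=1+\sum_i(x_i\lor-x_i)$. Throughout this derivation, simultaneously replace
\[
\text{the constant $-1$ by $-2w$,}\qquad\text{each $x_i$ by $x_i-w$,}\qquad\text{$q$ by $-2$.}
\]
The term $-2w\preceq-1$ has a short proof, so by \eqref{e:hom2} every inference becomes a step. The truncations $\delta(x_i)$ and $\delta(q)$ become $((x_i-w)\lor-2w)\land0$ and $(-2\lor-2w)\land0$, which are provably equal to $x_i-w$ and $-2$. Hence $2\delta(x_i)+1$ becomes provably equal to $2x_i$. For $\beta\in\Gamma\cup\{\alpha\}$, induction on subterms now gives a short proof that the image of $\rho(\beta)^\delta$ equals $2\beta\lor-2$. This term and $\beta$ are interderivable in one step, so we have a short derivation of $\alpha$ from $\Gamma$ in $\Lu$.
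\end{proof}

\begin{thebibliography}{99}

\bibitem{AJ} A.~Akbar Tabatabai and R.~Jalali. Proof complexity of linear logics. arXiv:2601.22393, 2026.

\bibitem{AGP} A.~Atserias, N.~Galesi and P.~Pudl\'ak. Monotone simulations of non-monotone proofs. \emph{J. Comput. System Sci.} 65:626--638, 2002.

\bibitem{Avizienis} A.~Avizienis. Signed-digit number representations for fast parallel arithmetic. \emph{IRE Trans. Electronic Computers} EC-10:389--400, 1961.

\bibitem{BHKS} M.~Baaz, P.~H\'ajek, J.~Kraj\'{\i}\v{c}ek and D.~\v{S}vejda. Embedding logics into product logic. \emph{Studia Logica} 61:35--47, 1998.

\bibitem{Brent} R.~P.~Brent. The parallel evaluation of general arithmetic expressions. \emph{J. ACM} 21:201--206, 1974.

\bibitem{Chang} C.~C.~Chang. A new proof of the completeness of the {\L}ukasiewicz axioms. \emph{Trans. Amer. Math. Soc.} 93:74--80, 1959.

\bibitem{CDM} R.~Cignoli, I.~M.~L.~D'Ottaviano and D.~Mundici. \emph{Algebraic Foundations of Many-Valued Reasoning}. Kluwer, 2000.

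\bibitem{CGNS} P.~Cintula, B.~Grimau, C.~Noguera and N.~J.~J.~Smith. These degrees go to eleven: fuzzy logics and gradable predicates. \emph{Synthese} 200, 2022.

\bibitem{CJN} P.~Cintula, F.~Jankovec and C.~Noguera. Superabelian logics. arXiv:2409.20170, 2024.

\bibitem{CR} S.~A.~Cook and R.~A.~Reckhow. The relative efficiency of propositional proof systems. \emph{J. Symbolic Logic} 44:36--50, 1979.

\bibitem{FM} G.~Fettweis and H.~Meyr. High-speed parallel Viterbi decoding: algorithm and VLSI-architecture. \emph{IEEE Communications Magazine} 29(5):46--55, 1991.

\bibitem{Hahnle} R.~H\"ahnle. Many-valued logic and mixed integer programming. \emph{Ann. Math. Artif. Intell.} 12:231--263, 1994.

\bibitem{HJ} Z.~Hanikov\'a and F.~Jankovec. Satisfiability in {\L}ukasiewicz logic and its unbounded relative. In \emph{CSL 2026}, LIPIcs 363, article 14, 2026. arXiv:2601.00817.

\bibitem{Hrubes} P.~Hrube\v{s}. A lower bound for intuitionistic logic. \emph{Ann. Pure Appl. Logic} 146:72--90, 2007.

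\bibitem{Jalali} R.~Jalali. Proof complexity of substructural logics. \emph{Ann. Pure Appl. Logic} 172, 2021. arXiv:2006.09705.

\bibitem{Jerabek} E.~Je\v{r}\'abek. Substitution Frege and extended Frege proof systems in non-classical logics. \emph{Ann. Pure Appl. Logic} 159:1--48, 2009.

\bibitem{Kozh} D.~Kozhemiachenko. Generalisation of proof simulation procedures for Frege systems by M.~L.~Bonet and S.~R.~Buss. arXiv:2403.09119.

\bibitem{McN} R.~McNaughton. A theorem about infinite-valued sentential logic. \emph{J. Symbolic Logic} 16:1--13, 1951.

\bibitem{MOG} G.~Metcalfe, N.~Olivetti and D.~Gabbay. Sequent and hypersequent calculi for abelian and {\L}ukasiewicz logics. \emph{ACM Trans. Comput. Logic} 6:578--613, 2005.

\bibitem{MS} R.~K.~Meyer and J.~K.~Slaney. Abelian logic (from A to Z). In \emph{Paraconsistent Logic: Essays on the Inconsistent}, pages 245--288. Philosophia, 1989.

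\bibitem{MunGamma} D.~Mundici. Interpretation of AF $C^*$-algebras in {\L}ukasiewicz sentential calculus. \emph{J. Funct. Anal.} 65:15--63, 1986.

\bibitem{MunSAT} D.~Mundici. Satisfiability in many-valued sentential logic is NP-complete. \emph{Theoret. Comput. Sci.} 52:145--153, 1987.

\bibitem{Reckhow} R.~A.~Reckhow. \emph{On the Lengths of Proofs in the Propositional Calculus}. PhD thesis, University of Toronto, 1976.

\bibitem{RKG} R.~Robere, A.~Kolokolova and V.~Ganesh. The proof complexity of SMT solvers. In \emph{CAV 2018}, LNCS 10982, pages 275--293, 2018.

\bibitem{RR} A.~Rose and J.~B.~Rosser. Fragments of many-valued statement calculi. \emph{Trans. Amer. Math. Soc.} 87:1--53, 1958.

\bibitem{Schrijver} A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem{TE} K.~S.~Trivedi and M.~D.~Ercegovac. On-line algorithms for division and multiplication. \emph{IEEE Trans. Computers} C-26:681--687, 1977.

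\end{thebibliography}

\end{document}
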